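# Tolerance Amplification for Natural Proofs, and a Sharp Threshold for Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural proofs of circuit lower bounds yield learning algorithms [4]. If they are *tolerant*, meaning that they reject every function close to an easy one, they yield agnostic learning algorithms [5]. We determine how much tolerance is needed for general Boolean circuits.

- Any positive constant tolerance can be amplified to any constant below $1/2$. Thus, if circuits can be weakly learned under some constant rate of adversarial noise, however small, then they can be agnostically learned with error $\mathsf{opt}+\epsilon$ for every constant $\epsilon>0$. Learning here is in non-uniform polynomial time, with membership queries, over the uniform distribution. The same conclusion follows from any natural proof of a worst-case lower bound $\Omega(2^n/n)$.
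- Both thresholds are sharp for relativizing arguments. For every $\tau=o(1)$ and $u=o(2^n/n)$, there is an oracle relative to which $\tau$-tolerant natural proofs against size $u$ exist, yet no constant rate of adversarial noise can be handled. There is also an oracle relative to which circuits are learnable in polynomial time, while even weak agnostic learning needs exponential time.

**Keywords and phrases** agnostic learning, natural proofs, hardness amplification, polarizing random walks, hypercontractivity, relativization

## 1 Introduction

A natural property [20] is an efficient test that accepts many truth tables and rejects all those of small circuits. Carmosino, Impagliazzo, Kabanets and Kolokolova [4] turned such tests into learning algorithms. In [5] they considered tests with *tolerance* $\tau$, which reject everything within relative distance $\tau$ of a small circuit, and turned these into agnostic learning algorithms. With exponential usefulness and the "ideal" tolerance $1/2-2^{-\Omega(n)}$, they obtained error $O(\mathsf{opt})$ in polynomial time.

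This leaves open whether tolerance is a separate resource at all. For ordinary lower bounds against general circuits it is not. An exponentially hard function in $\mathsf{E}$ can be transformed, by a relativizing argument, into one that is hard to compute on a $1/2+2^{-\Omega(n)}$ fraction of inputs [14]. But the transformed function is highly structured, whereas a natural proof must certify the hardness of random functions. If natural proofs could be amplified in the same way, every learning algorithm for circuits would give an agnostic one.

We show that natural proofs can be amplified, and we find the point at which this becomes possible. Below, $\mathsf{opt}$ is the distance from the target function to the circuits of size $s$.

▶ **Theorem 1** (Tolerance amplification). *The following are equivalent.*

- *(a) For some constant $\tau>0$, there is a $\mathsf{P/poly}$-natural property with $\tau$-tolerant $2^{\Omega(n)}$-usefulness.*
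- *(b) For every constant $\tau<1/2$, there is such a property.*
- *(c) For some constant $\beta>0$, a non-uniform polynomial-time learner achieves error $1/2-1/\mathsf{poly}(s)$ whenever $\mathsf{opt}\le\beta$.*
- *(d) For every constant $\epsilon>0$, a non-uniform polynomial-time learner achieves error $\mathsf{opt}+\epsilon$.*

A sufficiently strong worst-case lower bound has some tolerance automatically. This gives the following.

▶ **Corollary 2.** *Statements (a)–(d) hold if there is a $\mathsf{P/poly}$-natural property useful against size $\Omega(2^n/n)$. In particular, they hold if minimum circuit size can be approximated within any constant factor in $\mathsf{P/poly}$.*

Both results relativize. Our second theorem shows that a relativizing argument cannot weaken either hypothesis.

▶ **Theorem 3** (The threshold is sharp). *For every $\tau(n)=o(1)$ and $u(n)=o(2^n/n)$, there is an oracle relative to which:*

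1. *there is a $\mathsf{P}$-natural property with $\tau$-tolerant $u$-usefulness;*
2. *no natural property, even an $\mathsf{NP/poly}$-natural one, has $\beta$-tolerant $2^{\Omega(n)}$-usefulness for a constant $\beta>0$. Hence (a)–(d) all fail.*

*Moreover, there is an oracle relative to which circuits are learnable in uniform polynomial time in the realizable case, while achieving error $1/2-2^{-n/4}$ takes time more than $2^{n/4}$, even for $s=O(n\log n)$ and $\mathsf{opt}=o(1)$.*

The conclusion of Theorem 1 is also the strongest that a relativizing argument can give.

▶ **Theorem 4** (Amplification stops at constants).

1. *For every $\epsilon(n)=o(1)$, there is an oracle relative to which (a)–(d) hold, but no $\mathsf{NP/poly}$-natural property has $(1/2-\epsilon)$-tolerant $2^{\Omega(n)}$-usefulness.*
2. *For every non-increasing $\epsilon(n)=2^{-o(n)}$ with $\epsilon\le1/2$, there is an oracle relative to which a $\mathsf{P}$-natural property has $(1/2-\epsilon)$-tolerant $2^{n/2}$-usefulness, but no $\mathsf{NP/poly}$-natural property has ideal tolerance and exponential usefulness. Relative to this oracle, no learner achieves error $\mathsf{opt}+\delta$ for all $\delta$ in time $\mathsf{poly}(s,1/\delta)$.*

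Theorem 1 concerns general circuits, and its reduction is non-uniform. Theorems 3 and 4 restrict proof techniques and are not lower bounds in the unrelativized world. We do not settle the questions of [5] about $\mathsf{AC}^0[q]$.

### 1.1 Our approach

We work with the dual object. If agnostic learning fails, the minimax theorem gives a pseudorandom distribution on functions that are *slightly correlated* with small circuits. We transform it into a pseudorandom distribution on functions that are *very close* to small circuits. A property with small constant tolerance would break the second distribution, so the first cannot exist.

The difficulty is that the noise is adversarial. It may contain structure that a test can detect but that is too complex to be absorbed into the small circuit. Allowing a larger circuit forces us to use a larger test, which may detect further structure.

This difficulty explains both sides of the threshold. The total energy of the structure is bounded, so at some scale the troublesome part is a small constant, and a property with constant tolerance can ignore it. A property with tolerance $o(1)$ cannot. Our oracle places a little structured noise at every scale.

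### 1.2 Our techniques

For Theorem 1, we apply a regularity lemma at several scales, and then the Nisan-Wigderson (NW) generator [17]. This gives a *fractional* pseudorandom generator: a random point of $[-1,1]^L$ whose randomized rounding fools circuits. The point is close to an easy one and is noticeably far from the origin. We then run the polarizing random walk of Chattopadhyay, Hatami, Hosseini and Lovett [6], which drives the point almost to a vertex of the cube. The walk preserves pseudorandomness, and the expected distance to an easy point grows only additively.

For Theorems 3 and 4, the oracle hides many random functions behind secret names. Each function has a chain of increasingly noisy copies, one for each squaring of the length of the tested string. The oracle's test uses a hidden function to compress a string only if the string carries more information about that function than the current noisy copy does. Hypercontractivity shows that the test still rejects every easy function. An algorithm that sees only the last copy can almost never make the test use the hidden function.

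### 1.3 Related work

Realizable and agnostic learning are equivalent in many settings if running time is ignored [13]. Distribution-specific agnostic boosting [9, 15] is efficient, but to reach error $\mathsf{opt}+\epsilon$ it needs a weak learner that already works at noise rate $1/2-O(\epsilon)$. Theorem 1 constructs such a weak learner from one that works only at low noise. Boosting was combined with natural proofs by Karchmer [16].

Goldberg and Kabanets [10] obtain agnostic learners from average-case algorithms for $\mathsf{MKTP}$ and related problems. Hirahara and Nanashima [12] obtain them from the average-case easiness of $\mathsf{NP}$. Those learners are uniform and need no queries, but their hypotheses are not known to follow from (a). See [11] for a recent account of the area.

Earlier oracle results separate learning from zero knowledge [23], distribution-free learning from average-case easiness [12], and variants of circuit minimization from one another [21]. To our knowledge, neither tolerance amplification nor a separation between natural and tolerant natural properties was known.

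Our use of the minimax theorem follows Oliveira and Santhanam [18]. The regularity argument is that of Trevisan, Tulsiani and Vadhan [22], iterated over scales as in the strong regularity lemma [2]; Dwork and Tankala [8] use a related iteration for circuits. The reading of hypercontractivity as loss of information through a noisy channel goes back to Ahlswede and Gács [1].

**Remainder of the paper.** Section 2 fixes notation. Section 3 proves Theorem 1 and Corollary 2. Section 4 gives a general oracle construction, from which Section 5 derives Theorems 3 and 4. Section 6 lists open questions. The appendix proves two standard reductions.

## 2 Preliminaries

Boolean functions take values $\pm1$ and are identified with their truth tables. Tests take values in $\{0,1\}$. We write $N=2^n$, $L=2^\ell$, $\langle f,g\rangle=\mathbb{E}_x[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$. Relative Hamming distance is $\mathrm{dist}$, binary entropy is $H$, and logarithms are to base 2.

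The size of a circuit is its number of gates and wires, with negations free. An oracle gate with $t$ inputs therefore costs at least $t$. Let $\mathsf{Near}(n,s,\beta)$ be the set of $n$-variate functions within distance $\beta$ of a circuit of size at most $s$. Relative to an oracle, all circuits and algorithms may use the oracle.

A random string $y$ *$\eta$-fools size $t$* if $|\mathbb{E}D(y)-\mathbb{E}D(\mathcal U)|\le\eta$ for every test $D$ of size at most $t$, where $\mathcal U$ is uniform. For $v\in[-1,1]^L$, let $B(v)\in\{\pm1\}^L$ have independent coordinates with means $v_i$.

▶ **Fact 5** (NW designs [17, 4]). *For $\ell<n$ there are sets $I_1,\dots,I_L\subseteq[\mathsf{poly}(n)]$ of size $n$, with pairwise intersections of size at most $\ell$, such that $(i,z)\mapsto z|_{I_i}$ has circuits of size $\mathsf{poly}(n)$.*

A *$\rho$-copy* of a string is obtained by flipping each bit independently with probability $(1-\rho)/2$.

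▶ **Fact 6** (Hypercontractivity [3]). *Let $y$ be uniform, let $y'$ be a $\rho$-copy of $y$ with $0<\rho<1$, and let $q=1+\rho^{-2}$. If $G\ge0$ and $\mathbb{E}[G(y)^2]\le1$, then $\mathbb{E}\big[\mathbb{E}[G(y)\mid y']^q\big]\le1$.*

### 2.1 Learning algorithms

A *learner* is a randomized algorithm that receives $n$, a size bound $s\ge n$, and membership queries to an arbitrary $n$-variate function $f$. With probability at least $2/3$, it must output a circuit with the stated error under the uniform distribution. Polynomial time means time $\mathsf{poly}(s)$. A *non-uniform* learner also receives advice that depends only on $n$ and $s$.

### 2.2 Tolerant natural properties

▶ **Definition 7** ([5]). A sequence $R_n$ of sets of $n$-variate functions is a *$\Gamma$-natural property with $\tau$-tolerant $u$-usefulness* if membership of a truth table is decidable in $\Gamma$ and, for all large $n$, the set $R_n$ contains at least half of all functions and is disjoint from $\mathsf{Near}(n,u(n),\tau(n))$.

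The next two lemmas assemble known arguments. They are proved in Appendix A, and both relativize.

▶ **Lemma 8** (Learners give properties). *Suppose a non-uniform learner runs in time $2^{n/4}$ and achieves error $1/2-2^{-n/4}$ on every function in a set $\mathcal F$. Then some test of size $\mathsf{poly}(N)$ rejects all of $\mathcal F$ and accepts a $1-o(1)$ fraction of all functions.*

▶ **Lemma 9** (Distinguishers give learners). *Let $\epsilon,\gamma,\eta>0$ be constants. Suppose that, for all large $n$, no distribution on $\mathsf{Near}(n,2^{\gamma n},1/2-\epsilon)$ $\eta$-fools size $N$. Then a non-uniform polynomial-time learner achieves error $\mathsf{opt}+5\epsilon$.*

## 3 Agnostic learning from any constant tolerance

### 3.1 From adversarial noise to a fractional generator

▶ **Lemma 10.** *Fix constants $d\ge3$ and $c,\epsilon,\delta,\eta\in(0,1/2]$, with $\epsilon$ and $\eta$ powers of $1/2$. There is $\gamma>0$ such that the following holds for all large $n$. If a distribution $\mu$ on $\mathsf{Near}(n,2^{\gamma n},1/2-\epsilon)$ $\eta$-fools size $N$, then for some $\ell=\Theta(n)$ there is a random pair $v,\tilde v\in[-1,1]^L$ such that:*

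1. *$B(v)$ $2\eta$-fools size $L^d$;*
2. *for each $i$, we have $\mathbb{E}v_i=0$, $\mathbb{E}v_i^2\ge4\epsilon^4$ and $\mathbb{E}|v_i-\tilde v_i|\le\delta$;*
3. *the map $i\mapsto\tilde v_i$ always has a circuit of size $2L^{c/2}$, and its values lie in a finite set that depends only on $\delta$.*

**Proof.** Call $g\colon\{0,1\}^n\to[-1,1]$ *$t$-simple* if a circuit of size at most $t$ outputs the sign and the finite binary expansion of $g(x)$. Let $e_f(t)$ be the minimum of $\|f-g\|^2$ over all $t$-simple $g$.

**Choosing a scale.** Set
$$J=\Big\lceil\frac{16}{\delta^2}\Big\rceil,\qquad r=\Big\lceil\frac{2(d+4)}{c}\Big\rceil,\qquad \gamma=\frac{c}{4(d+1)r^J}.$$
For $0\le j\le J$, let $\ell_j=r^j\lfloor n/((d+1)r^J)\rfloor$ and $t_j=2^{c\ell_j/2}$.

Each $f$ in the support of $\mu$ has $\langle f,h\rangle\ge2\epsilon$ for some circuit $h$ of size $2^{\gamma n}$. The function $2\epsilon h$ is $t_0$-simple, so $e_f(t_0)\le1-4\epsilon^2$. Since $e_f$ is non-negative and non-increasing, some $j<J$ satisfies
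$$\mathbb{E}_{f\sim\mu}\,[e_f(t_j)-e_f(t_{j+1})]\le\delta^2/16. \tag{1}$$
Put $\ell=\ell_j$. Then $t_j=L^{c/2}$, $t_{j+1}\ge L^{d+4}$ and $L^{d+1}\le N$.

**Regularizing.** Fix $f$, and let $g$ attain $e_f(t_j)$. Put $\sigma=\eta/L$ and start with $g'=g$. While some $\pm1$-valued circuit $A$ of size $L^{d+1}$ has $\langle f-g',A\rangle>\sigma$, replace $g'$ by $g'+\sigma A$, clipped to $[-1,1]$.

Each step decreases $\|f-g'\|^2$ by at least $\sigma^2$ and adds $O(L^{d+1})$ to the circuit size. So the process stops within $\sigma^{-2}$ steps, and at the end
$$|\langle f-g',A\rangle|\le\sigma\quad\text{for all $A$ of size $L^{d+1}$}. \tag{2}$$
The function $(g+g')/2$ is $O(L^{d+3})$-simple, hence $t_{j+1}$-simple. By the parallelogram law,
$$e_f(t_{j+1})\le\Big\|f-\frac{g+g'}2\Big\|^2\le e_f(t_j)-\frac{\|g-g'\|^2}4 .$$
With (1), this gives $\mathbb{E}_f\|g-g'\|^2\le\delta^2/4$. Also,
$$\|g'\|\ge1-\|f-g'\|\ge1-\sqrt{1-4\epsilon^2}\ge2\epsilon^2.$$
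Let $\tilde g$ be $g$ truncated to $\lceil\log(2/\delta)\rceil$ binary places.

**Applying the NW generator.** Choose $f\sim\mu$, a uniform seed $z$, and a uniform sign $\chi$, independently. Let $x_i=z|_{I_i}$, and define
$$v_i=\chi\, g'(x_i),\qquad \tilde v_i=\chi\,\tilde g(x_i).$$
Item 2 holds because each $x_i$ is uniform. Item 3 follows from Fact 5.

For item 1, let $D$ have size $L^d$. Since negations are free, we may fix $\chi=1$. Fix $f$ as well, and pass from $(f(x_i))_i$ to $B((g'(x_i))_i)$ one coordinate at a time.

At step $i$, fix the seed outside $I_i$, and fix the random thresholds used to round the other coordinates. Every other coordinate is now a Boolean function of at most $\ell$ bits of $x_i$, so it has a circuit of size $O(L)$. Let $A_\pm(x_i)$ be the value of $2D-1$ with coordinate $i$ set to $\pm1$. These circuits have size $L^d+O(L^2)\le L^{d+1}$. By (2), the step changes the expectation of $D$ by
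$$\tfrac14\,|\langle f-g',A_+-A_-\rangle|\le\sigma/2.$$
All $L$ steps together change it by at most $\eta/2$.

Next, for a fixed seed, $D((f(x_i))_i)$ is a test of size at most $N$ on the truth table of $f$. Replacing $f\sim\mu$ by a uniformly random function therefore costs at most $\eta$. For a random function, $(f(x_i))_i$ is uniform unless two of the points $x_i$ coincide. That has probability at most $L^2\cdot2^{\ell-n}=o(1)$. The total is at most $2\eta$. ◀

### 3.2 Polarization

▶ **Lemma 11.** *Let $v,\tilde v$ be as in Lemma 10, let $\alpha=4\epsilon^4$, and let $k\ge1$ be a constant integer. There is a random pair $y,\tilde y\in\{\pm1\}^L$ such that $y$ $2k\eta$-fools size $L^d$, the function $\tilde y$ always has a circuit of size $L^c$, and*
$$\mathbb{E}\,\mathrm{dist}(y,\tilde y)\le\frac1{2\sqrt{\alpha k}}+k\delta .$$

**Proof.** Let $F(b,a)=b+(1-|b|)a$, which maps $[-1,1]^2$ to $[-1,1]$. Take independent copies $(v^t,\tilde v^t)$ of the pair. Starting from $b^0=\tilde b^0=0$, define coordinatewise
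$$b^t=F(b^{t-1},v^t),\qquad\tilde b^t=F(\tilde b^{t-1},\tilde v^t).$$

**The walk stays pseudorandom.** Given $b$, consider the random restriction that fixes coordinate $i$ to $\mathrm{sign}(b_i)$ with probability $|b_i|$. Filling the free coordinates uniformly gives $B(b)$. Filling them from $B(v)$ gives $B(F(b,v))$. Restricting a test does not increase its size. Hence, by induction, $B(b^t)$ $2t\eta$-fools size $L^d$.

**The two walks stay close.** The function $F(b,a)$ is non-decreasing in $b$, and $\mathbb{E}F(b,v_i)=b$. So, for fixed numbers $b$ and $\tilde b$,
$$\mathbb{E}|F(b,v_i)-F(\tilde b,v_i)|=|b-\tilde b|.$$
Also, $F$ is 1-Lipschitz in its second argument. By induction, $\mathbb{E}|b_i^t-\tilde b_i^t|\le t\delta$.

**The walk approaches a vertex.** Since $v_i^{t+1}$ has mean zero and is independent of $b^t$,
$$\mathbb{E}(b_i^{t+1})^2\ge\mathbb{E}(b_i^t)^2+\alpha\,\mathbb{E}(1-|b_i^t|)^2 .$$
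Sum over $t<k$ and average over $i$. For some $t<k$, the average over $i$ of $\mathbb{E}(1-|b_i^t|)^2$ is at most $1/(\alpha k)$.

For this $t$, take $y=B(b^t)$ and $\tilde y=\mathrm{sign}(\tilde b^t)$. The bit $\tilde y_i$ is a fixed function of $\tilde v^1_i,\dots,\tilde v^t_i$, so $\tilde y$ has a circuit of size $2kL^{c/2}+O(1)\le L^c$. Given the two walks,
$$\Pr[y_i\ne\tilde y_i]=\frac{1-b_i^t\tilde y_i}2\le\frac{1-|b_i^t|}2+|b_i^t-\tilde b_i^t|.$$
Averaging and applying Cauchy-Schwarz completes the proof. ◀

### 3.3 Applying the natural property

**Proof of Theorem 1.** The implications (b)⇒(a) and (d)⇒(c) are immediate. The implications (c)⇒(a) and (d)⇒(b) follow from Lemma 8, with $s=2^{\gamma n}$ for a sufficiently small constant $\gamma>0$. It remains to prove (a)⇒(d).

Let $R$ be the property in (a). Choose $d\ge3$ and $0<c\le1/2$ so that, for large $\ell$, the set $R_\ell$ has a test of size $L^d$ and is disjoint from $\mathsf{Near}(\ell,L^c,\tau)$. Given $\epsilon\le 1/2$, a power of $1/2$, set
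$$\alpha=4\epsilon^4,\qquad k=\Big\lceil\frac{64}{\alpha\tau^2}\Big\rceil,\qquad\delta=\frac\tau{16k}.$$
Let $\eta\le1/(8k)$ be a power of $1/2$, and take $\gamma$ from Lemma 10.

Suppose that $n$ is large and some distribution on $\mathsf{Near}(n,2^{\gamma n},1/2-\epsilon)$ $\eta$-fools size $N$. Lemmas 10 and 11 give $y,\tilde y$ with $\mathbb{E}\,\mathrm{dist}(y,\tilde y)\le\tau/8$. By Markov's inequality and tolerance, $\Pr[y\in R_\ell]\le1/8$. By largeness and pseudorandomness, $\Pr[y\in R_\ell]\ge1/2-2k\eta\ge1/4$.

This is a contradiction. So Lemma 9 applies and gives error $\mathsf{opt}+5\epsilon$, where $\epsilon$ is arbitrarily small. ◀

**Proof of Corollary 2.** For constant $0<\tau<1/2$, every function that differs from a constant on at most a $\tau$ fraction of inputs has circuits of size $O(H(\tau)2^n/n)$ for large $n$, with an absolute implied constant [19]. So for each $c>0$ there is $\tau>0$ such that every member of $\mathsf{Near}(n,2^{n/2},\tau)$ has a circuit of size $c2^n/n$. A property useful against that size therefore satisfies (a).

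Most functions require size $\Omega(2^n/n)$. Comparing a constant-factor approximation of circuit size with a suitable threshold thus gives such a property. ◀

Statement (d) also gives a multiplicative guarantee for small $\mathsf{opt}\le\beta$. Apply it to the amplified function $\mathsf{Amp}_k(f)$ of [4, 5], with $k=\lfloor1/(5\beta)\rfloor$. That function is within $1/10$ of a circuit of size $O(ks)$, so we can learn it with error $1/5$. The reconstruction procedure for $\mathsf{Amp}_k$ in [4] turns a constant advantage into error $O(1/k)=O(\beta)$ for $f$, in time $\mathsf{poly}(s,1/\beta)$. For general circuits and non-uniform learners, the conclusion of [5, Theorem 2] therefore needs only constant tolerance.

## 4 Natural properties with prescribed tolerance

Define the *level* of a length $\ell\ge2$ to be $\mathrm{lev}(\ell)=\lceil\log\ell\rceil$.

▶ **Theorem 12** (General oracle construction). *There is a constant $C_0$ for which the following holds. Let $u,\tau,m,s$ be functions, with $u,m,s$ integer-valued, such that*
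$$\ell\le u(\ell)\le2^\ell,\qquad 0\le\tau(\ell)\le1/2,\qquad n\le m(n)\le n^2,\qquad s(n)\ge44m(n).$$
*Let $\rho_1,\rho_2,\ldots\in(0,1)$. Suppose that for all large $\ell$, with $\rho=\rho_{\mathrm{lev}(\ell)}$,*
$$\frac{1-\rho^2}{1+\rho^2}\ \ge\ H(\tau(\ell))+C_0\,\frac{\ell\,u(\ell)}{2^\ell}. \tag{3}$$
*Let $\rho^*(n)$ be the product of $\rho_i$ over all levels $i$ that contain a length $\ell$ with $\log s(n)<\ell\le m(n)$. Then there is an oracle relative to which:*

1. *there is a $\mathsf{P}$-natural property with $\tau$-tolerant $u$-usefulness;*
2. *for all large $n$, every nondeterministic test of size $2^{m(n)}$ that accepts at least a $2^{-m(n)}$ fraction of $n$-variate functions accepts a member of*
$$\mathsf{Near}\Big(n,\ O(s(n)),\ \frac{1-\rho^*(n)}2+2^{-n/3}\Big).$$

We choose the oracle at random. Each requirement will fail, at each length, with a probability that is summable over lengths. The theorem then follows from the Borel-Cantelli lemma.

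### 4.1 The oracle

**Keys.** For each $n\ge2$, take a set $K_n$ of $2^{10m(n)}$ *keys*. Give each $k\in K_n$ the weight $w_k=2^{-11m(n)}$. The weights of all keys sum to at most $1/2$. Write $w(S)=\prod_{k\in S}w_k$.

A key $k\in K_n$ is *public* at length $\ell$ if $m(n)<\ell$. It is *active* at length $\ell$ if $\log s(n)<\ell\le m(n)$. Let $P_\ell$ and $A_\ell$ be the sets of public and active keys. Both are finite, and $P_\ell$ increases with $\ell$.

The *data* of $k\in K_n$ consist of a uniform *name* $\nu_k\in\{0,1\}^{s(n)}$ and an independent Markov chain of $n$-variate truth tables $y_k^0,y_k^1,\dots$. The table $y_k^0$ is uniform. If $k$ is active at some length of level $i$, then $y_k^i$ is a $\rho_i$-copy of $y_k^{i-1}$. Otherwise $y_k^i=y_k^{i-1}$. The chain stabilizes at a *final table* $y_k^*$, which is a $\rho^*(n)$-copy of $y_k^0$. Different keys have independent data.

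**Queries.** We define an oracle $O[\mathcal K]$ for every set $\mathcal K$ of keys. It is monotone in $\mathcal K$, and the actual oracle $O$ uses all keys. There are two kinds of queries.

- A *table query* $(\nu,x)$ is in $O[\mathcal K]$ if some $k\in\mathcal K\cap K_{|x|}$ has $\nu_k=\nu$ and $y_k^0(x)=-1$.
- A *test query* is an $\ell$-variate truth table $Y$, for $\ell\ge2$, padded to length $4^\ell$. It is in $O[\mathcal K]$ if some $S\subseteq\mathcal K\cap A_\ell$ *fires* on $Y$, as defined below.

The natural property is the set of all $Y$ whose test query is not in $O$. It is decidable in $\mathsf P^O$.

We define firing by induction on the level, maintaining the following invariant.

> At a length $\ell$ of level $i$, whether $S$ fires on $Y$ depends only on the data of $P_\ell$ and on $(\nu_k,y_k^0,\dots,y_k^i)_{k\in S}$.

Fix $\ell$, and put $i=\mathrm{lev}(\ell)$, $q=1+\rho_i^{-2}$ and $\lambda=1/2-1/q$. The left side of (3) equals $2\lambda$. For $k\in A_\ell$, let $a_k=(\nu_k,y_k^0,\dots,y_k^{i-1})$.

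**Likelihoods.** Consider the following sampler. With probability $1/2$, it outputs a uniform string of length $L$. Otherwise it does three things.

1. It picks a uniformly random oracle circuit $C$ with $\ell$ inputs and size at most $u(\ell)$.
2. It picks $S^*\subseteq A_\ell$, including each key $k$ independently with probability $w_k$.
3. It outputs a uniformly random string within distance $\tau(\ell)$ of the truth table of $C^{O[P_\ell\cup S^*]}$.

Because of the padding, $C$ asks test queries only at lengths at most $\ell/2$, which have lower level. So the sampler is well defined. By the invariant, the truth table in step 3 depends only on the data of $P_\ell$ and on $(a_k)_{k\in S^*}$.

For $S\subseteq A_\ell$, let $\phi_S(Y)>0$ be the probability of the output $Y$, conditioned on the data of $P_\ell$ and on $(a_k)_{k\in S}$. We often omit the argument $Y$.

**Scores.** Let $\mathcal G_k$ be the $\sigma$-field generated by the data of all keys other than $k$, together with $y_k^i,y_k^{i+1},\dots$. For $k\in S$, put
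$$r_{S,k}=\mathbb{E}\Big[\sqrt{\phi_S/\phi_{S\setminus k}}\ \Big|\ \mathcal G_k\Big].$$
By independence and the Markov property, $r_{S,k}$ depends only on the public data, $(a_j)_{j\in S\setminus k}$ and $y_k^i$. Define
$$\psi_\emptyset=\phi_\emptyset,\qquad \psi_S=\sum_{k\in S}w_k\,\psi_{S\setminus k}\,r_{S,k}^{\,q}\quad(S\ne\emptyset),$$
$$Z_S=w(S)^8\,\phi_S^{1/2}\,\psi_S^{-1/q},\qquad W_S=\sum_{S'\subseteq S}Z_{S'}.$$
With $\theta=4^\ell\,2^{-\lambda L}$, we say that $S$ *fires* on $Y$ if
$$W_S(Y)\ge\theta\Big(1+\sum_{k\in S}w_k\Big).$$
All these quantities depend only on the variables named in the invariant. This completes the induction.

▶ **Lemma 13.** *At every length $\ell$:*

1. *$\mathbb{E}\sum_{Y}\sum_{S\subseteq A_\ell}\psi_S(Y)\le2$.*
2. *For disjoint $S,U\subseteq A_\ell$, we have $\mathbb{E}[Z_{S\cup U}\mid\mathcal H_U]\le w(U)^7Z_S$. Here $\mathcal H_U$ is generated by all final tables and the data of all keys outside $U$.*

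**Proof.** Fix the data of all keys except $k$. The function $G=\sqrt{\phi_S/\phi_{S\setminus k}}$ of $a_k$ has second moment 1. So $\mathbb{E}[G\mid y_k^{i-1}]$ has second moment at most 1. Its conditional expectation given $y_k^i$ is $r_{S,k}$. By Fact 6, the mean of $r_{S,k}^{\,q}$ over $y_k^i$ is at most 1.

Induction now gives $\mathbb{E}\psi_S\le|S|!\,w(S)\,\mathbb{E}\phi_\emptyset$. Item 1 follows, since $\sum_Y\phi_\emptyset(Y)=1$ and
$$\sum_S|S|!\,w(S)\le\sum_{t\ge0}\Big(\sum_kw_k\Big)^t\le2.$$

For item 2, keep only the term for $k$ in the definition of $\psi_S$. This gives
$$Z_S\le w_k^7\,Z_{S\setminus k}\cdot\frac{\sqrt{\phi_S/\phi_{S\setminus k}}}{r_{S,k}},$$
and hence $\mathbb{E}[Z_S\mid\mathcal G_k]\le w_k^7Z_{S\setminus k}$. Since $\mathcal H_U\subseteq\mathcal G_k$ for every $k\in U$, we can remove the keys of $U$ one at a time. ◀

### 4.2 A computation depends on few keys

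Let $\mathcal K$ be a set of keys, and let $U$ be a finite nonempty set disjoint from it. We say that a query *exposes $U$ at $\mathcal K$* in the following two cases.

- It is a table query $(\nu,x)$, and $U=\{k\}$ with $\nu_k=\nu$.
- It is a test query $Y$ at length $\ell$, with $U\subseteq A_\ell$ and
$$W_{\mathcal K\cap A_\ell}<2\theta,\qquad V_U:=\sum_{S\subseteq\mathcal K\cap A_\ell}Z_{S\cup U}>\theta\,w(U)^2 .$$

▶ **Lemma 14.** *Every query in $O\setminus O[\mathcal K]$ exposes some set at $\mathcal K$. For a fixed query and fixed $\mathcal K$ and $U$, the probability of exposure given $\mathcal H_U$ is at most $w(U)^4$.*

**Proof.** For table queries, the first claim is immediate, and the second follows from $2^{-s(n)}\le w_k^4$.

For a test query in $O\setminus O[\mathcal K]$, the set $\mathcal K\cap A_\ell$ does not fire, so $W_{\mathcal K\cap A_\ell}<2\theta$. Some set $S$ fires while $S\cap\mathcal K$ does not. Therefore
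$$\sum_{\emptyset\ne U\subseteq S\setminus\mathcal K}V_U\ \ge\ W_S-W_{S\cap\mathcal K}\ >\ \theta\sum_{k\in S\setminus\mathcal K}w_k\ \ge\ \theta\sum_{\emptyset\ne U\subseteq S\setminus\mathcal K}w(U)^2 .$$
The last step uses $\prod(1+w_k^2)-1\le2\sum w_k^2\le\sum w_k$. So some $U$ is exposed. By Lemma 13 and Markov's inequality, a given $U$ is exposed with conditional probability at most $2w(U)^5\le w(U)^4$. ◀

An *$m$-explorer* is a deterministic procedure of unlimited computational power. It starts with a fixed set of *open* keys that contains $P_m$. It sees all final tables and the data of the open keys. It asks at most $2^{3m}$ queries, with test queries only at lengths $\ell\le m$.

While the current query lies in $O\setminus O[\mathcal K]$, where $\mathcal K$ is the open set, the first set that it exposes (in a fixed order) is opened. Thus, after each query, $O[\mathcal K]$ agrees with $O$ on all queries asked so far. By the invariant, the explorer can evaluate $O[\mathcal K]$ on every permitted query by itself.

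▶ **Lemma 15.** *Let $S$ be the set of keys newly opened by an $m$-explorer. Then $\Pr[w(S)\le\delta]\le\delta$ for every $0<\delta<1$.*

**Proof.** Record the openings as $(j_1,U_1),\dots,(j_t,U_t)$, where $j_a$ is the number of the query that opened $U_a$. Stop the record as soon as $\prod_aw(U_a)\le\delta$.

Fix a possible record. Consider the scripted run in which these sets are opened at these times, whatever the oracle says. Let $E_a$ be the event that, in this run, query $j_a$ exposes $U_a$ at the set open just before the $a$-th opening.

That query, and the events $E_1,\dots,E_{a-1}$, depend only on the final tables and on the data of keys already open. They are therefore $\mathcal H_{U_a}$-measurable. By Lemma 14,
$$\Pr[E_1\cap\dots\cap E_t]\le\prod_aw(U_a)^4.$$
If the real run has this record, all these events occur.

Keys outside $P_m$ have weight at most $2^{-11m}$. Summing over nonempty sets $U$ of such keys gives $\sum_Uw(U)^3\le2^{-22m}(e^{1/2}-1)\le2^{-22m}$. The total probability of all records is at most
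$$\delta\sum_{t\ge1}\big(2^{3m}\cdot2^{-22m}\big)^t\le\delta .$$
◀

### 4.3 The property is large and useful

**Largeness.** If $Y$ is rejected, then $W_{A_\ell}(Y)\ge\theta$. Since $Z_\emptyset=\phi_\emptyset^\lambda$, Lemma 13 gives
$$\mathbb{E}W_{A_\ell}(Y)\le\prod_k(1+w_k^7)\cdot\mathbb{E}\phi_\emptyset(Y)^\lambda\le2\,\mathbb{E}\phi_\emptyset(Y)^\lambda.$$
By concavity, the average of $\phi_\emptyset(Y)^\lambda$ over $Y$ is at most $2^{-\lambda L}$. So the expected fraction of rejected strings is at most $2\cdot4^{-\ell}$. Largeness fails at length $\ell$ with probability at most $4^{1-\ell}$.

**Usefulness.** Let $2^\kappa$ be the number of oracle circuits with $\ell$ inputs and size at most $u(\ell)$. Then $1\le\kappa=O(\ell u(\ell))$. Put $\delta=2^{-\kappa}4^{-\ell}$.

For each such circuit $C$, consider the $\ell$-explorer that starts with $P_\ell$ and evaluates $C^O$ on all inputs. Let $S_C$ be the set it opens. By monotonicity, $C^O$ and $C^{O[P_\ell\cup S_C]}$ have the same truth table. A key in $S_C$ is not public. Moreover, it is either active at a smaller length or has a name shorter than $u(\ell)\le2^\ell$. Hence $S_C\subseteq A_\ell$.

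By Lemmas 15 and 13, except with probability $3\cdot4^{-\ell}$, we have $w(S_C)>\delta$ for every $C$, and $\psi_S(Y)\le4^\ell\le1/\delta$ for every $S$ and $Y$. Assume this holds.

Let $Y$ be within distance $\tau=\tau(\ell)$ of $C^O$, and put $S=S_C$. The sampler chooses $S^*=S$ with probability at least $w(S)/2$. A Hamming ball of relative radius $\tau$ has at most $2^{H(\tau)L}$ points. So
$$\phi_S(Y)\ge\frac12\cdot2^{-\kappa}\cdot\frac{w(S)}2\cdot2^{-H(\tau)L}\ge\delta^2\,2^{-H(\tau)L},$$
and therefore $Z_S(Y)\ge\delta^{10}\,2^{-H(\tau)L/2}$.

For a sufficiently large $C_0$, condition (3) gives $(\lambda-H(\tau)/2)L\ge11(\kappa+2\ell)$. Consequently,
$$Z_S(Y)\ge\delta^{-1}2^{-\lambda L}\ge2\theta.$$
Thus $S$ fires and $Y$ is rejected. This proves item 1 of Theorem 12.

### 4.4 No large property avoids the final tables

For $k\in K_n$, the table $y_k^0$ has a circuit of size $O(s(n))$: one oracle gate with $\nu_k$ hardwired. By Hoeffding's inequality, except with probability $2^{10n^2}\exp(-2^{n/3})$, every $k\in K_n$ satisfies
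$$\mathrm{dist}(y_k^*,y_k^0)\le\frac{1-\rho^*(n)}2+2^{-n/3}.$$
Item 2 of Theorem 12 therefore follows from the next lemma.

▶ **Lemma 16.** *Let $m=m(n)$ and $T=2^m$. With probability $1-O(2^{-n})$, every nondeterministic oracle test $D$ of size at most $T$ that accepts at least a $1/T$ fraction of $n$-variate functions accepts $y_k^*$ for some $k\in K_n$.*

**Proof.** For large $n$ there are at most $2^{T^2}$ tests. Split the $T^{10}$ keys of $K_n$ into $T^3$ *blocks*, and split each block into $T^2$ *groups* of $T^5$ keys. For a block $G$, let $\bar G$ be the set of all keys outside $G$. It contains $P_m$.

For each $D$ and $G$, define an $m$-explorer that starts with $\bar G$ and spends one round on each group $I$ of $G$. With current open set $\mathcal K$, it looks for $k\in I$ and an accepting computation of $D^{O[\mathcal K]}$ on $y_k^*$. If it finds one, it asks all queries of that computation. It asks at most $T^3$ queries in total.

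The following three events hold with probability $1-O(2^{-n})$.

1. *Every query in $O$ of length at most $T$ lies in $O[P_m\cup S]$ for some $S$ with $|S|\le T$.* Apply Lemma 15 with $\delta=2^{-2T}$ to each of the fewer than $2^{T+1}$ queries.

2. *Each of the explorers above opens fewer than $T^2$ keys.* Apply Lemma 15 with $\delta=2^{-11mT^2}$ to each pair $D,G$.

3. *For every $D$, block $G$, group $I\subseteq G$ and set $U\subseteq G$ with $|U|\le T^2$: if $D^{O[\bar G\cup U]}$ accepts at least a $1/(2T)$ fraction of inputs, then it accepts $y_k^*$ for some $k\in I$.* The data of $\bar G\cup U$ determine this test. Given those data, the tables $y_k^*$ for $k\in I\setminus U$ are independent and uniform. So each choice fails with probability at most $\exp(-T^4/4)$, and there are $2^{O(mT^2)}$ choices.

Assume all three events, and suppose that $D^O$ accepts at least a $1/T$ fraction of inputs. Fix an accepting computation for each accepted input. By event 1, its positive answers need at most $T^2$ keys outside $P_m$. Since there are $T^3$ blocks, some block $G$ is needed by at most half of these computations.

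By monotonicity, the other computations remain valid under $O[\mathcal K]$ for every $\mathcal K\supseteq\bar G$. Events 2 and 3 now show that the explorer for $D$ and $G$ finds an accepting computation in each of its $T^2$ rounds. In some round it opens no key. The computation found in that round is valid under $O$. ◀

## 5 Limits of tolerance amplification

We now choose parameters in Theorem 12. Whenever $m(n)=\omega(n)$, its second item applies to every $\mathsf{NP/poly}$-natural property. We may adjust finitely many values of each parameter freely.

We will twice use the following *short window*. For an integer-valued $g=g(n)\to\infty$ with $g\le\sqrt n$, let $m=ng$ and $s=2^{\lceil n/g\rceil}=2^{o(n)}$. The product $\rho^*(n)$ then involves at most $2\log g+2$ levels $i$, each with $2^i\ge\sqrt n$.

**Proof of Theorem 3.** We may assume $u(\ell)\ge\ell$. Let $\zeta(x)$ be the supremum of the right side of (3) over $\ell\ge x$. This is positive and tends to 0. For large $i$, set $\rho_i=1-\zeta(2^{i-1})$. Since $(1-\rho^2)/(1+\rho^2)\ge1-\rho$, condition (3) holds.

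Take the short window with $g=\lfloor\min\{\sqrt n,\,1/\zeta(\sqrt n/2)\}\rfloor$. Then
$$1-\rho^*(n)\le\frac{2\log g+2}{g}=o(1).$$
So every $\mathsf{NP/poly}$-natural property meets $\mathsf{Near}(n,2^{o(n)},o(1))$. This proves items 1 and 2.

For the last assertion, take $u(\ell)=\lfloor2^\ell/\ell^2\rfloor$ and $\tau=0$, so that $\zeta(x)=O(1/x)$. Let $m=\lceil n\log n\rceil$ and $s=44m$. Then
$$1-\rho^*(n)\le\sum_{i:\,2^i>\log n}\zeta(2^{i-1})=O(1/\log n).$$
The lower bound for agnostic learning follows from Lemma 8. The realizable learner is that of [4], whose proof relativizes. ◀

**Proof of Theorem 4.** For item 1, take $\tau=1/4$, $u(\ell)=\lceil2^{\ell/2}\rceil$ and $\rho_i=1/4$. Condition (3) holds because $15/17>H(1/4)$. So (a) holds, and the relativized Theorem 1 gives (b)–(d).

Take the short window with $g$ growing so slowly that $64g^4\le1/\epsilon(n)$. Then $\rho^*(n)\ge1/(16g^4)$. Hence every $\mathsf{NP/poly}$-natural property meets $\mathsf{Near}(n,2^{o(n)},1/2-\epsilon(n))$.

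For item 2, take $\tau=1/2-\epsilon$, the same $u$, and $\rho_i=\epsilon(2^i)$. The left side of (3) is at least $1-2\epsilon(\ell)^2$, whereas $H(\tau(\ell))\le1-2.8\,\epsilon(\ell)^2$. Since $\epsilon(\ell)=2^{-o(\ell)}$, condition (3) holds. With $s=44m$, we have
$$\log(1/\rho^*(n))\le\sum_{i\le\mathrm{lev}(m)}\log(1/\epsilon(2^i))=o(m).$$
Let $m(n)/n$ tend to infinity slowly enough that this is $o(n)$ and $m\le n^2$. Every $\mathsf{NP/poly}$-natural property then meets $\mathsf{Near}(n,O(n^2),1/2-2^{-o(n)})$. This excludes ideal tolerance. By Lemma 8, it also excludes the stated learner. ◀

## 6 Open questions

Can Theorem 1 be made uniform? Our reduction uses advice both for the minimax strategy and for the restrictions produced by the walk.

What is the right dependence on $\epsilon$? Our learner runs in time $s^{\exp(\mathsf{poly}(1/\epsilon))}$. Theorem 4 shows that a relativizing argument cannot achieve $\mathsf{poly}(s,1/\epsilon)$, which leaves a wide gap.

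The regularity step builds the natural property's own test into the easy function. For this reason, Theorem 1 does not extend to weak classes such as $\mathsf{AC}^0[q]$. Exponentially small correlation bounds against low-degree polynomials are now known [7]. Do they have natural proofs? Theorem 4 suggests that a positive answer would have to use the algebraic structure of the class.

Finally, can a non-relativizing argument obtain constant tolerance from a natural proof of a $2^{\Omega(n)}$ lower bound? By Theorem 1, this is now the only missing step toward the equivalence of realizable and agnostic learning of circuits, for non-uniform learners and constant $\epsilon$.

## A Reductions between learners and tests

**Proof of Lemma 8.** Given a truth table, run the learner $N$ times. Reject if some output has error at most $1/2-2^{-n/4}$. A member of $\mathcal F$ is accepted with probability at most $3^{-N}$, so one fixed choice of coins rejects all of $\mathcal F$.

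There are at most $2^{2^{n/4}+1}$ possible outputs. Each has such a small error on a random function with probability at most $\exp(-2\cdot2^{n/2})$. A union bound gives largeness. ◀

**Proof of Lemma 9.** The proof has three steps.

**A single distinguisher.** Consider the game in which one player picks $f\in\mathsf{Near}(n,2^{\gamma n},1/2-\epsilon)$, the other picks a test $D$ of size $N$, and the payoff is $\mathbb{E}D(\mathcal U)-D(f)$. By assumption, its value is at least $\eta$. Sample $O(N/\eta^2)$ tests from an optimal strategy. By Hoeffding's inequality and a union bound, some sample has an average $F_n$ satisfying
$$F_n(f)\le\mathbb{E}F_n(\mathcal U)-\eta/2$$
for every such $f$. These tests form the advice.

**A weak learner.** Suppose $\langle f,h\rangle\ge4\epsilon$ for a circuit $h$ of size $s$. Let $\ell$ be a sufficiently large constant multiple of $\log s$. If $n=O(\log s)$, we can read all of $f$, so assume $n>\ell$.

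Apply the pairwise-independent NW generator of [5, Section 4], with stretch $L$. Its output on $h$ has a circuit of size $\mathsf{poly}(s)\le2^{\gamma\ell}$. By Chebyshev's inequality, its output on $f$ is within $1/2-\epsilon$ of that output, except with probability $1/(\epsilon^2L)$. So $F_\ell$ distinguishes the generator from uniform with advantage at least $\eta/4$.

The reconstruction in [5] then finds, with high probability, a circuit $A$ of size $t=\mathsf{poly}(s)$ with $\langle f,A\rangle\ge2\xi$, where $\xi=1/\mathsf{poly}(s)$. We may assume $t\ge s$ and $\xi\le\epsilon$.

**Boosting** (following [15]). If $2^n\le(t/\xi)^4$, read all of $f$. Otherwise maintain a real-valued function $G$, initially 0, and put $\omega=\min\{1,e^{-fG}\}$. Let $\Phi(G)=\mathbb{E}\,p(fG)$, where $p(z)=1-z$ for $z\le0$ and $p(z)=e^{-z}$ for $z>0$. Since $p'$ is 1-Lipschitz, any $\pm1$-valued $A$ with $\langle\omega f,A\rangle\ge\xi$ satisfies
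$$\Phi(G+\xi A)\le\Phi(G)-\xi^2/2.$$
So at most $2/\xi^2$ such updates are possible.

Let $h$ be an optimal circuit of size $s$. Suppose that $\mathrm{sign}(G)$ has error greater than $\mathsf{opt}+5\epsilon$. Where $\mathrm{sign}(G)\ne f$ we have $\omega=1$, and elsewhere $f\cdot(h-\mathrm{sign}(G))\le0$. Hence
$$\langle\omega f,\,h-\mathrm{sign}(G)\rangle\ge\langle f,\,h-\mathrm{sign}(G)\rangle>10\epsilon .$$
So either $-\mathrm{sign}(G)$ or $h$ has correlation at least $5\epsilon$ with $\omega f$. In the first case, $-\mathrm{sign}(G)$ gives an update.

In the second case, run the weak learner on a random Boolean function $f'$ whose values are independent with means $\omega f$, sampling and storing values as they are queried. With high probability, every circuit of size $t$ has the same correlation with $f'$ as with $\omega f$, up to $\xi/2$. Then $\langle f',h\rangle\ge4\epsilon$, and the circuit returned has correlation at least $3\xi/2$ with $\omega f$.

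In each round, estimate the correlations of both candidates to within $\xi/4$. Update if an estimate is at least $5\xi/4$, and otherwise output $\mathrm{sign}(G)$. Each update reuses the circuit for $G$, so the running time and the output size are polynomial. ◀
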